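# THE COMPLEXITY OF RESIDUAL MINIMIZATION FOR THE VARIATIONAL INCLUSION AND THE INCONSISTENT SPLIT FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

We minimize the split residual $\|Ax-\varphi(Ax)\|$ over the points of a ball of radius $R$ that solve a variational inclusion and a fixed point problem. Here $A$ is a compact linear operator with singular values $\sigma_k$, and $\varphi$ is an $L$-Lipschitz pseudocontractive operator. The minimum is at most $\delta$ but need not vanish, and the problem is nonconvex. Put $\ell=L+1$. For every such $A$ that is not onto, we show that the number of operator evaluations a randomized method needs to reach the residual $\delta+\eta$ is
$$\prod_k\max\Big\{1,\ \frac{\min\{\sqrt{\ell\delta R\sigma_k},\ \ell R\sigma_k\}}{\eta}\Big\},$$
up to absolute constant factors in $\eta$ and a factor polynomial in the parameters. For target residuals that are large compared with $\delta$, we also find the sharp constant. The upper bounds are attained by an Ishikawa–viscosity iteration with a random anchor.

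Keywords: Variational inclusion, split fixed point, pseudocontractive operator, inconsistent problem, oracle complexity.

MSC2020: 47J25, 47H09, 65J15, 90C26, 90C60.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. Let $f:H_1\to2^{H_1}$ be maximal monotone and $g:H_1\to H_1$ be inverse strongly monotone. Let $\psi:H_1\to H_1$ and $\varphi:H_2\to H_2$ be Lipschitz pseudocontractive operators, and let $A:H_1\to H_2$ be bounded and linear. Zhao and Yin [21] proved the strong convergence of a viscosity algorithm to a point $x$ with
$$0\in f(x)+g(x),\qquad x\in Fix(\psi),\qquad Ax\in Fix(\varphi),\tag{1}$$
provided that such a point exists.

In applications the first two conditions describe prior knowledge, whereas the third describes measurements. An arbitrarily small error in the measurements can destroy the solvability of (1). We therefore keep the first two conditions as hard constraints, denote their common solution set by $C$, and consider the problem
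$$\text{minimize}\quad r(x):=\|Ax-\varphi(Ax)\|\quad\text{over } x\in C,\ \|x\|\le R.\tag{2}$$
Some special cases of (2) are well understood.

(i). If the minimum is zero, we are back at (1). Methods for this case go back to Censor and Segal [5] and Moudafi [16].

(ii). If $\varphi$ is a metric projection, then $r$ is convex. This is the inconsistent split feasibility problem, treated by Byrne [3] and, in a general model with hard and soft constraints, by Combettes and Bondon [7]. See the survey [6] and the recent paper [4].

(iii). If $A=I$, $\varphi$ is nonexpansive and there are no constraints, one seeks the minimal displacement of $\varphi$. Park and Ryu [19] obtained rates and lower bounds for estimating the minimal displacement vector.

In general $r$ is not convex, even for a firmly nonexpansive $\varphi$. For related inconsistent nonlinear equations, Combettes and Woodstock [8] avoid nonconvex residual minimization by solving a variational inequality instead. One can also regard (2) as a Lipschitz global optimization problem and cover the image of the ball, following Sukharev [20], but this ignores the monotonicity of $I-\varphi$. To our knowledge, the complexity of (2) itself has not been determined.

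The purpose of this paper is to determine it, up to a polynomial factor, for each compact operator $A$ that is not onto. Suppose that the minimum in (2) is at most $\delta$, and let $N(\varepsilon)$ be the number of evaluations needed to reach the residual $\varepsilon$. Theorem 3.1 gives $N(\delta+\eta)$ at every accuracy, up to absolute constant factors in $\eta$. Theorem 3.2 gives the sharp constant when $\varepsilon/\delta$ is large. Two consequences illustrate these results.

* For a fixed injective, non-surjective $A$ on $\mathbb R^d$ and small $\delta$, reaching the residual $2\delta$ takes order $\delta^{-d/2}$ evaluations, up to a logarithm. This is the square root of the cost of a grid search.
* If $\sigma_k\sim Mk^{-\alpha}$, $\varepsilon=\delta^\vartheta$ with $1/2<\vartheta<1$, and the hard constraints have tolerance $\delta$, then $\log N(\varepsilon)\sim\frac\alpha2(cMR\delta/\varepsilon^2)^{1/\alpha}$ as $\delta\to0$. Here $c=2$ for nonexpansive $\varphi$, and $c=4(L+1)$ for Lipschitz constant $L>1$.

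The algorithm has the ingredients of the one in [21]: a forward–backward step, the trial points of Ishikawa [13] and Korpelevich [14], and a viscosity term with a linear operator $B$ as in Marino and Xu [15]. The viscosity term, however, has a different task. Its weight does not tend to zero, $B$ is a multiple of $(A^*A)^{1/2}$, and its anchor is a random guess of the force that holds an unknown near-solution in equilibrium. In effect we cover the Minty parametrization of a monotone graph, which recalls Dudley's approximation of convex bodies [10]. The lower bounds use the classical device of hiding a small perturbation [18]. The point is to hide it inside a pseudocontractive operator at exactly the scale that the algorithm can detect.

## 2. Preliminaries

**Definition 2.1.** An operator $T$ on a real Hilbert space is *pseudocontractive* if $I-T$ is monotone.

Throughout, $\varphi$ is $L$-Lipschitz and $\psi$ is $L_2$-Lipschitz, where $L,L_2\ge1$. We put
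$$F=I-\varphi,\qquad \ell=L+1,\qquad c=\begin{cases}2,&L=1,\\4\ell,&L>1.\end{cases}$$
Thus $F$ is monotone and $\ell$-Lipschitz, and $\ell\le c\le4\ell$.

If $g$ is $\omega$-inverse strongly monotone and $0<\mu<2\omega$, then $J=(I+\mu f)^{-1}(I-\mu g)$ is nonexpansive and $Fix(J)=(f+g)^{-1}(0)$; see [17]. Hence $C=Fix(J)\cap Fix(\psi)$. For a continuous pseudocontractive $T$, the set $Fix(T)$ is closed and convex, and $I-T$ is demiclosed at zero, since $I-T$ is maximal monotone [2].

The operator $A$ is compact. We write
$$Ax=\sum_k\sigma_k\langle x,v_k\rangle e_k,\qquad |A|x=\sum_k\sigma_k\langle x,v_k\rangle v_k,$$
where $\sigma_1\ge\sigma_2\ge\dots>0$ and $\{v_k\}$, $\{e_k\}$ are orthonormal. Fix $R,\delta,\tau>0$ and put
$$D_R=\{x\in H_1:\|x\|\le R\},\qquad Q=2+\frac{\delta+\ell R\|A\|+(L_2+1)R}{\tau}.$$

**Definition 2.2.** The data $(f,g,\psi,\varphi)$ are *admissible* if some $p\in C\cap D_R$ satisfies $r(p)\le\delta$. An *$\varepsilon$-solution* is a point $x\in D_R$ with
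$$\|x-Jx\|\le\tau,\qquad\|x-\psi(x)\|\le\tau,\qquad r(x)\le\varepsilon.$$
A randomized algorithm knows $A,R,\delta,\tau,L,L_2$ and may evaluate $J,\psi,\varphi$ at arbitrary points. Each query, and the output, is a measurable function of a random seed and the previous answers. We denote by $N(\varepsilon)$ the least $N$ such that some algorithm using at most $N$ evaluations returns an $\varepsilon$-solution with probability at least $1/2$ for all admissible data.

**Lemma 2.1.** *Let $T$ be an $L$-Lipschitz pseudocontractive operator and $G=I-T$. Suppose that $\|G(x^\dagger)\|\le\delta$, where $\delta\ge0$, and that $a:=\|G(x)\|-\delta>0$.*

(i) *The point $y=x-\frac a{2\ell}\frac{G(x)}{\|G(x)\|}$ satisfies $\langle G(y)-G(x^\dagger),x-x^\dagger\rangle\ge a^2/(4\ell)$.*

(ii) *If $L=1$, then $\langle G(x)-G(x^\dagger),x-x^\dagger\rangle\ge a^2/2$.*

*Proof.* By monotonicity and $\|G(y)-G(x)\|\le a/2$,
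$$\langle G(y)-G(x^\dagger),x-x^\dagger\rangle\ge\langle G(y)-G(x^\dagger),x-y\rangle\ge\frac a{2\ell}\Big(\|G(x)\|-\frac a2-\delta\Big)=\frac{a^2}{4\ell}.$$
If $L=1$, then $\langle G(x)-G(x^\dagger),x-x^\dagger\rangle\ge\frac12\|G(x)-G(x^\dagger)\|^2\ge a^2/2$. □

The next lemma supplies the anchors. The volume ratio $V$ is known to give the asymptotic metric entropy of an ellipsoid under regularity assumptions; see Dumer, Pinsker and Prelov [11] and Allard [1]. We need a nonasymptotic estimate that is free of the dimension. Its proof uses the Gaussian test channel of rate-distortion theory [9], with a random scale.

**Lemma 2.2.** *Let $S=\sum_ks_k\langle\cdot,v_k\rangle v_k$ be compact, with $s_1\ge s_2\ge\dots>0$ and $\{v_k\}$ orthonormal. Let $0<\nu\le\eta$, let $n$ be the number of $s_k>\eta$, and put*
$$V=\prod_{k\le n}\frac{s_k}\eta,\qquad\beta=\sum_{k\le n}\Big(1-\frac{\eta^2}{s_k^2}\Big),\qquad w=\lambda\sum_{k\le n}\sqrt{s_k^2-\eta^2}\,\xi_kv_k.$$
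*Here the $\xi_k$ are standard normal, $\lambda$ is uniform on $(0,6/\sqrt\beta)$, and all are independent; $w=0$ if $n=0$. Then, for every $u=S\zeta$ with $\|\zeta\|\le1$,*
$$\mathbb P\{\|w-u\|\le\eta+\nu\}\ge\frac{\nu}{171\,\eta V}.$$

*Proof.* The case $n=0$ is clear. By scaling, assume $\eta=1$. Put $\zeta_k=\langle\zeta,v_k\rangle$, $u_k=s_k\zeta_k$ and $b_k=1-s_k^{-2}$.

For fixed $\lambda$, the coordinates $w_1,\dots,w_n$ have the law $P_\lambda=\bigotimes_k\mathcal N(0,\lambda^2b_ks_k^2)$. We compare it with $P'_\lambda=\bigotimes_k\mathcal N(b_ku_k,\lambda^2b_k)$. Since
$$\frac{(w_k-b_ku_k)^2}{b_k}-\frac{w_k^2}{b_ks_k^2}=(w_k-u_k)^2-\zeta_k^2,$$
we have
$$\frac{dP_\lambda}{dP'_\lambda}(w)=\frac1V\exp\Big(\frac1{2\lambda^2}\sum_{k\le n}\big[(w_k-u_k)^2-\zeta_k^2\big]\Big).$$
Because $s_k\le1$ for $k>n$, the sum in the exponent is at least $\|w-u\|^2-1$. Therefore
$$P_\lambda\{\|w-u\|\le1+\nu\}\ge V^{-1}P'_\lambda\{1\le\|w-u\|\le1+\nu\}.\tag{3}$$

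Under $P'_\lambda$, the vector $w-u$ is distributed as $z+\lambda Y$, where
$$z=-\sum_{k\le n}\frac{\zeta_k}{s_k}v_k-\sum_{k>n}s_k\zeta_kv_k,\qquad Y=\sum_{k\le n}\sqrt{b_k}\,\xi_kv_k.$$
Note that $\|z\|\le1$, $\mathbb E\|Y\|^2=\beta$ and $\mathbb E\|Y\|^4\le3\beta^2$. By the Paley–Zygmund inequality, the event $E=\{\|Y\|\ge\sqrt\beta/2\}$ has probability at least $3/16$.

On $E$, the function $\lambda\mapsto\|z+\lambda Y\|$ is $\|Y\|$-Lipschitz, is at most $1$ at $\lambda=0$, and is at least $2$ at $\lambda=6/\sqrt\beta$. Hence it lies in $[1,1+\nu]$ on a subset of $(0,6/\sqrt\beta)$ of measure at least $\nu/\|Y\|$. Averaging (3) over $\lambda$ and using the Cauchy–Schwarz inequality, we obtain
$$\mathbb P\{\|w-u\|\le1+\nu\}\ge\frac{\nu\sqrt\beta}{6V}\,\mathbb E\frac{\mathbf 1_E}{\|Y\|}\ge\frac{\nu\sqrt\beta}{6V}\,\frac{\mathbb P(E)^2}{\mathbb E\|Y\|}\ge\frac{3\nu}{512V}.\qquad\square$$

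The last lemma provides the operators used in the lower bounds.

**Lemma 2.3.** *Let $e_0\in H_2$ be a unit vector, and let $K$ be self-adjoint with $0\le K\le k_0I$ and $Ke_0=0$. Put $\|y\|_K=\langle Ky,y\rangle^{1/2}$. Let $b:H_2\to\mathbb R$ satisfy $|b(y)-b(y')|\le m\|y-y'\|_K$, and define*
$$F(y)=Ky+\big(\kappa\langle y,e_0\rangle+b(y)\big)e_0.\tag{4}$$
*Then $I-F$ is $L$-Lipschitz and pseudocontractive in each of the following cases:*

(i) *$\kappa=\ell/2$ and $m^2+k_0\le\ell$;*

(ii) *$L>1$, $k_0\le1$, $\theta:=4k_0/(L-1)\le1/2$, $\kappa=(1-\theta)\ell$ and $m=2\sqrt\kappa$.*

*Proof.* Write $y-y'=z+se_0$ with $z\perp e_0$, and put $\Delta=b(y)-b(y')$. Then
$$F(y)-F(y')=Kz+(\kappa s+\Delta)e_0,\qquad|\Delta|\le m\|z\|_K,\qquad\|Kz\|^2\le k_0\|z\|_K^2.$$

(i) We have
$$\Big\|\frac\ell2(y-y')-F(y)+F(y')\Big\|^2=\frac{\ell^2}4\|z\|^2-\ell\|z\|_K^2+\|Kz\|^2+\Delta^2\le\frac{\ell^2}4\|z\|^2.$$
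So $T=I-\frac2\ell F$ is nonexpansive. Hence $F$ is monotone, and $I-F=(1-\frac\ell2)I+\frac\ell2T$ has Lipschitz constant at most $\ell-1=L$.

(ii) Monotonicity follows from
$$\langle F(y)-F(y'),y-y'\rangle=\|z\|_K^2+\kappa s^2+s\Delta\ge(\|z\|_K-\sqrt\kappa\,|s|)^2.$$
Moreover, $0\le\kappa-1\le(1-\theta)L$ and $\Delta^2\le4\ell k_0\|z\|^2=\theta(L^2-1)\|z\|^2$. The Cauchy–Schwarz inequality and $(1-\theta)^2+\theta\le1$ give
$$\big((\kappa-1)s+\Delta\big)^2\le L^2s^2+(L^2-1)\|z\|^2.$$
Adding $\|(I-K)z\|^2\le\|z\|^2$ yields the Lipschitz estimate. □

## 3. Main results

Define
$$t_k=\min\{\sqrt{\ell\delta R\sigma_k},\ \ell R\sigma_k\},\qquad s_k=\sqrt{c\delta R\sigma_k},$$
$$\Lambda(\eta)=\prod_k\max\{1,t_k/\eta\},\qquad\Lambda_*(\eta)=\prod_k\max\{1,s_k/\eta\}.$$
Both products are finite because $A$ is compact. We also put
$$B=\frac\delta R|A|,\qquad S=(c\delta R|A|)^{1/2},\qquad\gamma=\frac R{20Q^2}.$$

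**Algorithm 3.1.** *Let $D\subset D_R$ be nonempty, closed and convex, and let $\eta\ge\nu\ge\tau$. Draw $w$ as in Lemma 2.2. Set $q=\frac2{cR}Sw$ and $x_0=proj_D(0)$. Given $x_n$, use the first of the following rules that applies.*

(a) *If $\|x_n-Jx_n\|>\tau$, set $d_n=x_n-Jx_n$.*

(b) *If $\|x_n-\psi(x_n)\|>\tau$, set $y_n=x_n-\frac{x_n-\psi(x_n)}{2(L_2+1)}$ and $d_n=y_n-\psi(y_n)$.*

(c) *If $a_n:=r(x_n)-\delta>\eta+2\nu$, set*
$$y_n=\begin{cases}Ax_n,&L=1,\\ Ax_n-\dfrac{a_n}{2\ell\,r(x_n)}F(Ax_n),&L>1,\end{cases}\qquad d_n=A^*F(y_n)+Bx_n-q.$$

*If no rule applies, return $x_n$. Otherwise set*
$$x_{n+1}=proj_D\big(x_n-\gamma\,d_n/\|d_n\|\big).$$
*The run is abandoned if $d_n=0$ or $n>400Q^4$.*

Each step uses at most five evaluations, and any returned point is a $(\delta+\eta+2\nu)$-solution. Below, $C_0$ denotes an absolute constant.

**Theorem 3.1.** *Let $A$ be compact, $L\ge1$ and $\eta\ge10\tau$. Then*
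$$N(\delta+\eta)\le C_0Q^4\Lambda(\eta/10).\tag{5}$$
*If $A$ is not onto, then also*
$$N(\delta+\eta)\ge\tfrac12\Lambda(7\eta)-1.\tag{6}$$

**Theorem 3.2.** *Let $A$ be compact, $\tau\le\delta$ and $\varepsilon\ge C_L\delta$, where $C_1=4$ and $C_L=16\ell^2/(L-1)$ for $L>1$. Then*
$$N(\varepsilon)\le C_0\frac\varepsilon\delta Q^4\Lambda_*(\varepsilon-3\delta).\tag{7}$$
*If $A$ is not onto, then also*
$$N(\varepsilon)\ge\tfrac12\Lambda_*(\varepsilon+\delta)-1.\tag{8}$$

The proofs rest on two propositions.

**Proposition 3.1.** *Suppose that $p\in C\cap D$ and $r(p)\le\delta$. Then Algorithm 3.1 returns a point with probability at least $\nu/(171\,\eta\Lambda_*(\eta))$.*

*Proof.* Put
$$\zeta=\frac12\Big(\frac pR+\frac1\delta\sum_k\langle F(Ap),e_k\rangle v_k\Big),\qquad u=S\zeta.$$
Then $\|\zeta\|\le1$. Since $S^2=c\delta R|A|=cR^2B$, we have
$$\frac2{cR}Su=Bp+A^*F(Ap).\tag{9}$$
By Lemma 2.2, it suffices to prove that the algorithm returns a point whenever $\|w-u\|\le\eta+\nu$. We claim that in this case every rule gives
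$$d_n\ne0\quad\text{and}\quad\langle d_n,x_n-p\rangle\ge\gamma\|d_n\|.\tag{10}$$

In case (a), Lemma 2.1(ii) gives $\langle d_n,x_n-p\rangle\ge\frac12\|d_n\|^2\ge\frac\tau2\|d_n\|$.

In case (b), put $a=\|x_n-\psi(x_n)\|$. Lemma 2.1(i) gives $\langle d_n,x_n-p\rangle\ge a^2/(4L_2+4)$, and $\|d_n\|\le3a/2$. Both (a) and (b) thus satisfy (10), because $\tau/(6L_2+6)\ge R/(6Q)\ge\gamma$.

In case (c), identity (9) gives
$$d_n=A^*\big(F(y_n)-F(Ap)\big)+B(x_n-p)+\frac2{cR}S(u-w).\tag{11}$$
Put $X=\|S(x_n-p)\|/R$. Applying Lemma 2.1 to $Ax_n$ and $Ap$, we get
$$\langle d_n,x_n-p\rangle\ge\frac1c\big(a_n^2+X^2-2X\|u-w\|\big)\ge\frac{a_n^2-\|u-w\|^2}c\ge\frac{\tau^2}{4\ell}.\tag{12}$$
To bound $\|d_n\|$, put $m_0=\ell R\|A\|$. The Lipschitz property gives $a_n\le2m_0$. Hence $\|u-w\|\le2m_0$ and $\|y_n-Ap\|\le3R\|A\|$. Using $c\ge\ell$ in (11), we find
$$\|d_n\|\le\|A\|\big(3m_0+2\delta+4\sqrt{\delta m_0}\big)\le5\|A\|\tau Q.$$
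Together with (12), this yields
$$\frac{\langle d_n,x_n-p\rangle}{\|d_n\|}\ge\frac{R\tau}{20m_0Q}\ge\gamma,$$
which proves (10).

It follows that $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\gamma^2$. Since $\|x_0-p\|\le R$, at most $R^2/\gamma^2=400Q^4$ updates can occur. □

**Proposition 3.2.** *Suppose that $A$ is not onto. Let $\kappa_1,\dots,\kappa_n,\rho,h$ be positive, and put*
$$K=\sum_{k\le n}\kappa_k\langle\cdot,e_k\rangle e_k,\qquad P=D_R\cap\mathrm{span}\{v_1,\dots,v_n\}.$$
*Let $b_\infty$ and $b_p$, $p\in P$, be real functions on $H_2$ that satisfy the hypotheses of Lemma 2.3 with the same constants. Assume that*

(i) $\|KAp\|^2+b_p(Ap)^2\le\delta^2$;

(ii) $b_p(y)=b_\infty(y)$ *whenever* $\|y-Ap\|_K\ge\rho$;

(iii) $\|Ky\|^2+b_\infty(y)^2\ge h^2$ *for all $y$.*

*Then, for every $\varepsilon<h$,*
$$N(\varepsilon)\ge\frac W2-1,\qquad\text{where } W=\prod_{k\le n}\frac{R\sigma_k\sqrt{\kappa_k}}\rho.$$

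*Proof.* Choose a unit vector $e_0\perp e_1,\dots,e_n$ with $\ell R\|A^*e_0\|<h-\varepsilon$. If $A$ has infinite rank, take $e_0=e_j$ with $j$ large. Otherwise take $e_0$ orthogonal to the range of $A$.

Let $F_p$ and $F_\infty$ be given by (4) with $b=b_p$ and $b=b_\infty$. Take $f=0$, $g=0$, $\psi=I$ and $\varphi=I-F_p$. These data are admissible by (i) and Lemma 2.3. If $x\in D_R$ and $\|Ax-Ap\|_K\ge\rho$, then (ii) and (iii) give
$$\|F_p(Ax)\|\ge h-\kappa|\langle x,A^*e_0\rangle|>\varepsilon.\tag{13}$$

Consider an algorithm with $N$ evaluations, fix its seed, and run it with $\varphi=I-F_\infty$. Let $Z$ consist of its queries to $\varphi$ and the image of its output under $A$. This set has at most $N+1$ points and does not depend on $p$.

If $\|y-Ap\|_K\ge\rho$ for all $y\in Z$, then the run with $F_p$ is identical by (ii), and its output is not an $\varepsilon$-solution by (13). Now draw $p$ uniformly from $P$. The vector $K^{1/2}Ap$ is uniform on an $n$-dimensional ellipsoid with semiaxes $R\sigma_k\sqrt{\kappa_k}$. Comparing volumes, for each fixed $y$,
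$$\mathbb P\{\|y-Ap\|_K<\rho\}\le1/W.$$
The success probability, averaged over $p$ and the seed, is therefore at most $(N+1)/W$. It must be at least $1/2$. □

*Proof of Theorem 3.1.* We first prove (5). Put $\eta_0=\eta/10\ge\tau$. It suffices to describe a trial that uses $O(Q^4)$ evaluations, returns only $(\delta+\eta)$-solutions, and returns a point with probability at least an absolute constant times $1/\Lambda(\eta_0)$. Independent repetitions then give (5).

*Case 1: $\eta_0\ge\delta$.* If $s_k>2\eta_0$, then $\sqrt{\ell\delta R\sigma_k}>\delta$, and so $t_k=\sqrt{\ell\delta R\sigma_k}\ge s_k/2$. Hence $\Lambda_*(2\eta_0)\le\Lambda(\eta_0)$. By Proposition 3.1, Algorithm 3.1 with $D=D_R$ and parameters $(2\eta_0,\eta_0)$ in place of $(\eta,\nu)$ is a suitable trial.

*Case 2: $\eta_0<\delta$.* Write $A=A'+A''$, where $A'$ contains the singular values $\sigma_k\ge\delta/(\ell R)$ and $A''$ contains the others. Factor $\Lambda(\eta_0)=\Lambda'\Lambda''$ accordingly.

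Let $p$ be as in Definition 2.2. The vector $\ell A''p$ lies in the ellipsoid with semiaxes $\ell R\sigma_k=t_k$ along the vectors $e_k$ belonging to $A''$. Lemma 2.2, applied in $H_2$ with parameters $(\eta_0,\eta_0)$, produces a random $w'$ such that
$$p\in D:=\{x\in D_R:\|\ell A''x-w'\|\le2\eta_0\}$$
with probability at least $1/(171\Lambda'')$. If $D$ is empty, abandon the trial. Otherwise put
$$\varphi'(y)=\varphi(y+w'/\ell)-w'/\ell,\qquad r'(x)=\|A'x-\varphi'(A'x)\|=\|F(A'x+w'/\ell)\|.$$
The operator $\varphi'$ is $L$-Lipschitz and pseudocontractive, and
$$|r(x)-r'(x)|\le2\eta_0\qquad(x\in D).\tag{14}$$

Run Algorithm 3.1 on $D$ with $A'$, $\varphi'$, $\delta'=\delta+2\eta_0$ and parameters $(4\eta_0,\eta_0)$. Since $\delta'\le3\delta$, the value of $Q$ grows by a factor of at most $3$. Also $\sqrt{c\delta'R\sigma_k}\le4t_k$ for the singular values of $A'$.

If $p\in D$, then $r'(p)\le\delta'$ by (14). In that event Proposition 3.1 shows that a point is returned with conditional probability at least $1/(684\Lambda')$. By (14), any returned point satisfies
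$$r(x)\le\delta'+6\eta_0+2\eta_0=\delta+\eta.$$
This proves (5).

Next we prove (6). Let $n$ be the number of $t_k>7\eta$. We may assume $n\ge1$. In Proposition 3.2, take
$$k_0=\frac\ell5,\quad m=2\sqrt{k_0},\quad\kappa=\frac\ell2,\quad\kappa_k=\min\Big\{\frac\delta{2R\sigma_k},k_0\Big\},\quad\rho=\frac{7\eta}{\sqrt{5\ell}},\quad h=\delta+\frac{7\eta}6.$$
Then $\|KAp\|\le\delta/2$ for $p\in P$. Define
$$b_\infty(y)=\big(h^2-\min\{\|Ky\|,\delta/2\}^2\big)^{1/2},\qquad\beta_p=\big(\delta^2-\|KAp\|^2\big)^{1/2},$$
$$b_p(y)=\min\{b_\infty(y),\ \beta_p+m\|y-Ap\|_K\}.$$
The function $t\mapsto\sqrt{h^2-t^2}$ is $1$-Lipschitz on $[0,\delta/2]$. Hence, with respect to $\|\cdot\|_K$, the function $b_\infty$ is $\sqrt{k_0}$-Lipschitz and $b_p$ is $m$-Lipschitz. So Lemma 2.3(i) applies.

Conditions (i) and (iii) of Proposition 3.2 are immediate. For (ii), note that
$$b_\infty(Ap)-\beta_p=\frac{h^2-\delta^2}{b_\infty(Ap)+\beta_p}\le\frac2{\sqrt3}(h-\delta)\le\frac{7\eta}5=\sqrt{k_0}\,\rho.$$
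If $\|y-Ap\|_K\ge\rho$, it follows that
$$b_\infty(y)\le\beta_p+\sqrt{k_0}\,\rho+\sqrt{k_0}\,\|y-Ap\|_K\le\beta_p+m\|y-Ap\|_K,$$
which is (ii). Finally, $R\sigma_k\sqrt{\kappa_k}\ge t_k/\sqrt{5\ell}$, so $W\ge\Lambda(7\eta)$. Since $\delta+\eta<h$, we obtain (6). □

*Proof of Theorem 3.2.* For (7), use Algorithm 3.1 with $D=D_R$, $\eta=\varepsilon-3\delta$ and $\nu=\delta$. By Proposition 3.1, $\lceil171(\eta/\delta)\Lambda_*(\eta)\rceil$ independent runs produce an $\varepsilon$-solution with probability at least $1/2$.

For (8), put $\eta=\varepsilon+\delta$ and let $n$ be the number of $s_k>\eta$. Again we may assume $n\ge1$. Take
$$\kappa_k=\frac\delta{R\sigma_k},\qquad k_0=\frac{c\delta^2}{\eta^2},\qquad\rho=\frac\eta{\sqrt c}.$$
Then $\kappa_k<k_0$ for $k\le n$, $\|KAp\|\le\delta$ for $p\in P$, and $W=\Lambda_*(\eta)$. The functions
$$b_\infty\equiv m\rho,\qquad b_p(y)=m\min\{\rho,\|y-Ap\|_K\}$$
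satisfy conditions (i)–(iii) of Proposition 3.2 with $h=m\rho$. It remains to choose $\kappa$ and $m$ as in Lemma 2.3 so that $h>\eta-\delta$.

If $L=1$, use Lemma 2.3(i) with $m^2=2-k_0$. Then $h=\sqrt{\eta^2-\delta^2}>\eta-\delta$.

If $L>1$, then $\eta\ge C_L\delta\ge16\ell\delta$. This gives $k_0\le1$ and
$$\theta=\frac{16\ell\delta^2}{(L-1)\eta^2}\le\frac\delta{\ell\eta}<\frac12.$$
So Lemma 2.3(ii) applies, and $h=\eta\sqrt{1-\theta}\ge\eta-\theta\eta>\eta-\delta$. □

In fixed dimension, the polynomial factor can be replaced by a logarithm.

**Corollary 3.1.** *Let $H_1=\mathbb R^d$, and let $A$ be injective but not onto. Suppose that $\delta\le\ell R\sigma_d$ and $10\tau\le\eta\le t_d/7$. Put*
$$V=\Big(\frac{\ell\delta R}{\eta^2}\Big)^{d/2}\det(A^*A)^{1/4}.$$
*Then*
$$\tfrac12\,7^{-d}V-1\le N(\delta+\eta)\le C_0\,d\,6^dV\log Q.$$

*Proof.* Here $t_k=\sqrt{\ell\delta R\sigma_k}$ for all $k$, so the lower bound is (6).

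For the upper bound, use the rules of Algorithm 3.1 with $D=D_R$ and parameters $(\eta/3,\eta/3)$, noting that $\Lambda_*(\eta/3)\le6^dV$. Replace the update as follows: let $x_n$ be the centroid of
$$\{x\in D_R:\langle d_j,x_j-x\rangle\ge0\text{ for all } j<n\}.$$
The proof of (10) applies to every point of $D_R$. Hence, for an anchor with $\|w-u\|\le2\eta/3$, these sets all contain $(1-\lambda)p+\lambda D_R$, where $\lambda=\gamma/(4R)$.

By Grünbaum's theorem [12], a halfspace bounded by a hyperplane through the centroid of a convex body contains at most two thirds of its volume. So such a run returns a point within $O(d\log Q)$ steps, and longer runs may be abandoned. By Lemma 2.2, $O(6^dV)$ runs suffice. □

**Corollary 3.2.** *Suppose that $\sigma_k\sim Mk^{-\alpha}$ with $M,\alpha>0$, and fix $R,L,L_2$.*

(i) *If $\tau=\delta$ and $\varepsilon=\delta^\vartheta$ with $1/2<\vartheta<1$, then, as $\delta\to0$,*
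$$\log N(\varepsilon)\sim\frac\alpha2\Big(\frac{cMR\delta}{\varepsilon^2}\Big)^{1/\alpha}.$$

(ii) *If $\delta$ is fixed and $\tau=\eta/10$, then $\log N(\delta+\eta)\asymp\eta^{-1/\alpha}$ as $\eta\to0$.*

*Proof.* A compact operator of infinite rank is not onto. Comparison with an integral gives
$$\sum_k\log_+(X\sigma_k)\sim\alpha(MX)^{1/\alpha}\qquad(X\to\infty).$$
For (i), apply Theorem 3.2. We have $\log\Lambda_*(\eta)=\frac12\sum_k\log_+(c\delta R\sigma_k/\eta^2)$, while $\delta/\varepsilon\to0$ and the logarithm of the prefactor in (7) is $O(\log(1/\delta))$. For (ii), apply Theorem 3.1 and note that $t_k=\ell R\sigma_k$ for all but finitely many $k$. □

Finally, the minimum in (2) need not be known in advance.

**Corollary 3.3.** *Let $A$ be compact and $C\cap D_R\ne\emptyset$. Let $\delta^*$ be the minimum in (2), $\eta>0$, $\tau=\eta/10$ and $i\ge1$ an integer. There is an algorithm that does not use $\delta^*$ and, with probability at least $1-2^{-i}$, returns a $(\delta^*+2\eta)$-solution within $i(1+\delta^*/\eta)$ times the bound (5) for $\delta=\delta^*+\eta$.*

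*If $x^{(i)}$ is its output for $\eta=\eta_i\to0$, then almost surely $r(x^{(i)})\to\delta^*$ and every weak cluster point of $\{x^{(i)}\}$ is a global solution of (2).*

*Proof.* The minimum exists because $C\cap D_R$ is weakly compact and $r$ is weakly sequentially continuous.

For $j=1,2,\dots$, run the method of Theorem 3.1 $i$ times with $\delta=j\eta$, and stop at the first returned point. The data are admissible for all $j\ge j^*:=\max\{1,\lceil\delta^*/\eta\rceil\}$. Hence the procedure stops almost surely, and it stops at some $j\le j^*$ with probability at least $1-2^{-i}$. In that event the residual is at most $(j^*+1)\eta\le\delta^*+2\eta$. The count follows because the bound (5) is nondecreasing in $\delta$.

By the Borel–Cantelli lemma, almost surely $\limsup_i r(x^{(i)})\le\delta^*$. By demiclosedness, every weak cluster point belongs to $C\cap D_R$. The weak sequential continuity of $r$ completes the proof. □

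**Remark 3.1.** If $A$ is compact and onto, it has a finite rank $d$. Then (6) and (8) remain true for sufficiently small $\tau$ once the factor with $k=d$ is deleted. In the proof of Proposition 3.2, take $n\le d-1$, $e_0=e_d$, and let $\psi$ be the projection onto $v_d^\perp$. Every $\varepsilon$-solution then satisfies $|\langle Ax,e_0\rangle|\le\sigma_d\tau$, which replaces the bound on this term in (13).

**Remark 3.2.** The results count evaluations of the nonlinear operators and treat $A$, with its singular value decomposition, as known. We do not claim that the factor $Q^4$ or the constants $7$ and $10$ are optimal. The lower bounds hold already for $f=0$, $g=0$ and $\psi=I$. Thus adding the variational inclusion and the fixed point constraint costs at most the polynomial factor and the change of accuracy stated in the theorems.
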